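# Lower bounds on the number of inputs for plant-independent regulation of flow networks with smooth saturations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study flow networks with potential induced flows and finite capacities. If the controlled nodes form a zero forcing set, a known distributed controller achieves global optimal regulation for all strictly increasing $C^1$ output maps and all feasible demands. We ask how many inputs can be saved, under the same guarantee, by designing the flow saturations among all $C^\infty$ functions with positive slope. We prove that every tree with zero forcing number $Z$ needs at least $(Z+3)/5$ inputs, and that an explicit design needs only $(Z+1)/2$ on an infinite family of trees. For a single input on any connected graph, and for a connected set of inputs on a tree, we obtain a necessary and sufficient condition. The lower bounds follow from constructing, for each design, output maps that sustain an oscillation which is invisible at the controlled nodes.

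*Key words:* Control of networks, Zero forcing, Saturation, Periodic solutions, Fundamental limitations.

## 1 Introduction

Flow networks describe the storage of a commodity at the nodes of a graph and its transport along the edges. A standard way to reject unknown demands is to let each flow integrate the difference between the outputs at its ends (Wei and van der Schaft [2013], Bürger and De Persis [2015]). Such flows dissipate no energy, so oscillations have to be removed through the nodes that have a controllable input.

Trip, Scholten and De Persis [2017, Theorem 3] proved that this succeeds globally if the controlled nodes form a zero forcing set. Their guarantee is *plant independent*: one controller works for all storage constants, all strictly increasing $C^1$ output maps and all feasible demands. They note that an observability condition can replace zero forcing in the linear case, and they leave the nonlinear case without such a criterion.

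The closest necessity result is due to Koerts, Bürger, van der Schaft and De Persis [2017]. They characterize the linear mass-spring-damper networks that reach consensus for all parameter values, and on trees their condition is zero forcing. Their couplings are linear and belong to the uncertainty. In a flow network, the couplings are saturation functions that a designer may choose, and nonlinearity is known to help. Cuneo and Eckmann [2014] show that one forced particle yields Hörmander's bracket condition on any connected graph, for almost all polynomial potentials of degree at least three. One might therefore hope that suitably different saturations make zero forcing unnecessary. We show that on trees, smooth saturations save at most a constant factor.

### 1.1 Main contributions

Throughout, the capacities are finite, the saturations are $C^\infty$ with positive slope, and global convergence is required for every plant in the class of Trip et al. [2017].

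(i) We identify two graph configurations in which *every* design admits a plant with a hidden periodic solution (Theorems 2 and 3). An unobservable mode of the linearization is not enough for this, since unequal saturations generate harmonics that need not cancel. We obtain exact cancellation by solving functional equations for the output maps.

(ii) We give an explicit design that regulates some networks in which the inputs do not form a zero forcing set (Theorem 1). No design does better when there is a single input, or when the graph is a tree and the inputs form a connected set (Theorem 4).

(iii) We prove that a tree with zero forcing number $Z$ needs at least $(Z+3)/5$ inputs, wherever they are placed (Theorem 5). The factor $1/5$ cannot be raised above $1/2$.

### 1.2 Outline

Section 2 recalls the model and Section 3 states the problem. The design is given in Section 4. Hidden oscillations are constructed in Section 5 and turned into bounds in Section 6. Section 7 contains case studies and Section 8 concludes.

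### 1.3 Notation

The supremum norm is $\|\cdot\|$, and $W^{l,\infty}$ is the space of functions whose weak derivatives up to order $l$ are bounded. We write $a\asymp b$ if $a/b$ lies between two positive constants. A *leaf* is a node of degree one. For a set of nodes $\mathcal S$, the *boundary* $\partial\mathcal S$ consists of the nodes of $\mathcal S$ with a neighbour outside $\mathcal S$. Symbols introduced in a proof are local to that proof.

## 2 Flow networks

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with edges $1,\dots,m$ and incidence matrix $B$. Let $\mathcal V_e\neq\emptyset$ be the set of controlled nodes and $E$ its indicator matrix. We consider the closed loop of Trip et al. [2017, Section 6.2],

$$
\begin{aligned}
T_x\dot x&=-Bf(\mu)+Eg(\theta)-d,\\
T_\mu\dot\mu&=B^T(h(x)-\bar y),\\
T_\theta\dot\theta&=-E^T(h(x)-\bar y)-(g(\theta)-\phi),\\
T_\phi\dot\phi&=g(\theta)-\phi-QL^{com}(Q\phi+r).
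\end{aligned}\tag{1}
$$

The outputs are $y=h(x)$, the flows are $\lambda=f(\mu)$ and the inputs are $u=g(\theta)$, where all three maps act componentwise. The matrices $T_\star$ and $Q$ are positive diagonal. The optimal input $\bar u$ for the cost $\frac12u^TQu+r^Tu$ is determined by $Q\bar u+r\in\operatorname{im}\mathbf 1$ and $\mathbf 1^T(E\bar u-d)=0$.

**Assumption 1 (Network and constraints).** The graph $\mathcal G$ is connected, and $L^{com}$ is the Laplacian of a balanced, strongly connected graph. The capacity intervals $(\lambda_k^-,\lambda_k^+)$ are bounded. Some $u^*$ within the input limits $(u_i^-,u_i^+)$ satisfies $Qu^*+r\in\operatorname{im}\mathbf 1$.

This assumption is in force throughout. Without its last part, no demand would be feasible. We split the remaining data into two groups.

**Definition 1 (Smooth design).** A smooth design consists of the gains $T_\mu,T_\theta,T_\phi$ and of functions $f_k\in C^\infty(\mathbb R)$ and $g_i\in C^1(\mathbb R)$ with positive derivatives and with ranges $(\lambda_k^-,\lambda_k^+)$ and $(u_i^-,u_i^+)$.

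**Definition 2 (Admissible plant).** A plant $(T_x,h,\bar y,d)$ is admissible if every $h_i$ is $C^1$ and strictly increasing with $\bar y_i$ in its range, $\bar u$ lies within the input limits, and $B\bar\lambda=E\bar u-d$ for some $\bar\lambda$ within the capacity intervals.

The following facts come from the proofs of Theorems 1 and 3 of Trip et al. [2017].

**Lemma 1 (Limit sets).** *For a smooth design and an admissible plant, every solution of (1) is bounded. Along solutions in its $\omega$-limit set, $u$ is constant and $y_i=\bar y_i$ for $i\in\mathcal V_e$. If $y=\bar y$ on this set, the solution converges to an equilibrium with $y=\bar y$ and $u=\bar u$.*

**Proof.** Their incremental storage function is positive definite and radially unbounded, and its derivative is
$$-|g(\theta)-\phi|^2-(\phi-\bar u)^TQL^{com}Q(\phi-\bar u).$$
On the limit set this gives, in turn, $\dot\phi=0$, $\dot\theta=0$ and $E^T(y-\bar y)=0$. If $y=\bar y$ there, each limit point is an equilibrium with $u=\bar u$. Centring the storage function at such a point proves convergence. ∎

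It is convenient to use the potentials $z(t)=\int_0^t(y-\bar y)$. For an edge $k$ between $i$ and $j$, put
$$F_{ij}(\zeta)=B_{ik}f_k(B_{ik}\zeta/T_{\mu_k}),\qquad \zeta_{ij}=B_{ik}T_{\mu_k}\mu_k(0).$$
The net outflow $[Bf(\mu)]_i$ of node $i$ then equals
$$\Phi_i(z)=\sum_{j\sim i}F_{ij}(\zeta_{ij}+z_i-z_j).$$
The *offsets* $\zeta_{ij}=-\zeta_{ji}$ are initial conditions, so they are free in a counterexample.

**Lemma 2 (Choice of offsets).** *Let $F\in C^\infty(\mathbb R)$ be bounded with $F'>0$. Then:*

*(a) $F''>0$ somewhere;*

*(b) $\inf\,(F'+|F''|)=0$;*

*(c) $(F^{-1})''/(F^{-1})'$ takes every real value.*

**Proof.** A bounded concave function on $\mathbb R$ is constant, which gives (a). For (b), take $\zeta_0$ with $F'(\zeta_0)<\delta$. At a minimizer of $F'(\zeta)+\delta\sqrt{1+(\zeta-\zeta_0)^2}$ we have $F'<\delta$ and $|F''|\le\delta$. For (c), the function $\log (F^{-1})'$ is unbounded above near both ends of a bounded interval. Its derivative is therefore unbounded in both directions. ∎

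Suppose that nodes $1$ and $2$ are neighbours of a node $b$ with $z_b=0$. Their total flow into $b$ keeps its initial value exactly when $(z_1,z_2)=(P_1(e),P_2(e))$ for some $e$, where
$$
\begin{aligned}
P_1(e)&=F_{1b}^{-1}\big(F_{1b}(\zeta_{1b})+e\big)-\zeta_{1b},\\
P_2(e)&=F_{2b}^{-1}\big(F_{2b}(\zeta_{2b})-e\big)-\zeta_{2b}.
\end{aligned}\tag{2}
$$

## 3 Plant-independent regulation with few inputs

**Definition 3 (Sufficient set).** The set $\mathcal V_e$ is *sufficient* if there is a smooth design such that, for every admissible plant, all solutions of (1) converge to an equilibrium with $y=\bar y$ and $u=\bar u$.

**Problem 1 (Input selection).** Determine the sufficient sets and their least cardinality $p^*(\mathcal G)$.

Colour $\mathcal V_e$ black and all other nodes white. Call two neighbours $i,j$ of $b$ a *terminal pair at $b$* if neither has a neighbour outside $\{b,i,j\}$. A terminal pair thus consists of two leaves, or forms a pendant triangle with $b$. We use two colouring rules.

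**Rule 1.** If a black node has exactly one white neighbour, that neighbour becomes black.

**Rule 2.** If a black node $b$ has exactly two white neighbours and they form a terminal pair at $b$, both become black.

A *zero forcing set* is one from which Rule 1 alone colours the whole graph. The least size of such a set is the zero forcing number $Z(\mathcal G)$. The theorem of Trip et al. [2017] gives $p^*(\mathcal G)\le Z(\mathcal G)$.

## 4 Controller design

Rule 2 becomes available when the saturations are asymmetric, each in a different way. Define them by
$$f_k^{-1}(\lambda)=(\lambda_k^+-\lambda)^{-(k+1)}-(\lambda-\lambda_k^-)^{-1},\qquad k=1,\dots,m.\tag{3}$$

**Theorem 1 (A design beyond zero forcing).** *If Rules 1 and 2 colour the whole graph, then $\mathcal V_e$ is sufficient. Every smooth design with the saturations (3) achieves this.*

**Proof.** Consider a solution in an $\omega$-limit set. By Lemma 1, it is enough to show that both rules preserve the property that $z_i\equiv0$ at all black nodes. At a black node $b$, the level $x_b$ is constant, and hence so is $\Phi_b$. Since the $F_{bj}$ are injective, this settles Rule 1.

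For Rule 2, let $\{1,2\}$ be the terminal pair, joined to $b$ by edges $k_1\ne k_2$. Let $I_j$ be the domain of $P_j$ in (2). Then $z_j=P_j(e(t))$, where $e(t)$ stays in a compact subset of $I=I_1\cap I_2$.

Because the pair is terminal, $\Phi_1+\Phi_2$ is constant, and $\Phi_1=\Phi(e)$ for a bounded analytic function $\Phi$ on $I$ with $\Phi'\ge1$. The bounded function $T_{x_1}x_1+T_{x_2}x_2$ has constant derivative, so it is constant. Hence
$$T_{x_1}\dot x_1=c-\Phi(e)=-T_{x_2}\dot x_2$$
for some constant $c$. Boundedness of $x_1$ gives $c=\Phi(e_0)$ for some $e_0\in I$. Put $G_j(e)=\int_{e_0}^e(\Phi-c)|P_j'|$. Differentiation shows that
$$G_j(e)+T_{x_j}\int_{h_j^{-1}(\bar y_j)}^{x_j}(h_j-\bar y_j),\qquad j=1,2,\tag{4}$$
are constant along the solution.

Suppose that $e$ is not constant. Then $(x_1,e)$ solves a planar autonomous system and stays in a compact part of a regular level curve of (4) with $j=1$. It is therefore periodic. At the maximum of $x_1$, the variable $e$ crosses $e_0$ with nonzero speed. Nearby values of $x_1$ are thus taken twice, with $e$ on opposite sides of $e_0$. By (4), each $G_j$ takes equal values at these two instants.

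The function $G_1+G_2$ tends to infinity at both ends of $I$. For $e>e_0$, let $\iota(e)<e_0$ be the other point at which it takes the same value. The map $\iota$ is analytic, and we have just seen that $G_j\circ\iota=G_j$ on an interval. This identity therefore holds for all $e>e_0$ in $I$.

Now $G_j$ is unbounded at an end of $I$ exactly when that end is an end of $I_j$. So, for each $j$, either $I_j=I$ or $\bar I\subset I_j$, and the first case occurs for at least one $j$. Let $\delta$ be the distance from $e$ to the right end of $I$, and $\delta'$ the distance from $\iota(e)$ to the left end. As $\delta\to0$:

- If $I_j=I$, then (3) gives $\delta'\asymp\delta^{\nu}$ with $\nu=(k_j+1)^{\pm1}$.
- If $\bar I\subset I_j$, then $G_j'$ has finite nonzero limits at both ends, so $\delta'\asymp\delta$.

The exponents obtained for $j=1$ and $j=2$ differ, which is a contradiction. Hence $e$ is constant and $z_1\equiv z_2\equiv0$. ∎

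## 5 Hidden oscillations

A *hidden oscillation* is a periodic solution of (1) with nonconstant $y$, along which $u=\bar u$ and $y_i=\bar y_i$ for all $i\in\mathcal V_e$. If every smooth design has one for some admissible plant, then $\mathcal V_e$ is not sufficient.

**Lemma 3 (Realization).** *Fix a smooth design and offsets. Suppose that a periodic pair $(z,x)$, with $z$ nonconstant and $z_i\equiv0$ on $\mathcal V_e$, solves*
$$\dot z_i=h_i(x_i),\qquad \dot x_i=c_i-\Phi_i(z),\qquad i\in\mathcal V.\tag{5}$$
*Here the $c_i$ are constants, and the $h_i$ are strictly increasing $C^1$ functions that have a zero. Then some admissible plant with these $h_i$ has a hidden oscillation.*

**Proof.** Take $T_x=I$, $\bar y=0$ and $d=Eu^*-c$. Setting $\mu_k=B_{ik}(\zeta_{ij}+z_i-z_j)/T_{\mu_k}$ and $g(\theta)=\phi=u^*$ gives a solution of (1). The time average $\bar\lambda$ of $f(\mu)$ lies within the capacities and satisfies $B\bar\lambda=c=Eu^*-d$. Thus $\bar u=u^*$ and the plant is admissible. ∎

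### 5.1 Three leaves

We start from three sinusoids that sum to zero, and deform them until the saturated flows sum to a constant. A correction at one instant forces a second correction at the instant when the same storage level is revisited. The main point is that this process contracts if the saturations are operated where they are convex.

**Theorem 2 (Three leaves).** *Suppose that three leaves outside $\mathcal V_e$ have a common neighbour $b$. Then every smooth design has a hidden oscillation for some admissible plant with $h_i'>0$ for all $i$.*

**Proof.** Label the leaves $j=1,2,3$. At every other node take $z_i=x_i=0$ and $h_i(x)=x$. By Lemma 2(a), choose offsets with $F_{jb}''(\zeta_{jb})>0$. For small $\varepsilon>0$, write $z_j=\varepsilon w_j/F_{jb}'(\zeta_{jb})$ and
$$G_j(w_j)=\frac{F_{jb}(\zeta_{jb}+z_j)-F_{jb}(\zeta_{jb})}{\varepsilon}=w_j+\tfrac12\varepsilon\kappa_jw_j^2+O(\varepsilon^2).$$
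Here $\kappa_j>0$, and the expansion may be differentiated on bounded sets. By Lemma 3, we need nonconstant $2\pi$-periodic solutions of
$$\dot w_j=H_j(X_j),\qquad\dot X_j=-G_j(w_j),\tag{6}$$
with $H_j\in C^1$ and $H_j'>0$, such that $\Sigma=\sum_jG_j(w_j)$ is constant.

*Step 1: parametrization.* We use the classical change of variable that makes a potential quadratic (see Urabe [1961]). Let $\Psi_j$ be the inverse of $w\mapsto\operatorname{sgn}(w)(2\int_0^wG_j)^{1/2}$. It is smooth, and
$$G_j(\Psi_j(s))\Psi_j'(s)=s,\qquad\Psi_j'(s)=1-\tfrac13\varepsilon\kappa_js+O(\varepsilon^2).$$
Put $a=(1,1,2\cos1)$, $\alpha=(0,2,1+\pi)$ and $o^0_j=a_j\sin$. Then $\sum_jo_j^0(t-\alpha_j)=0$.

For $0<\delta\le\frac12$, let $\mathcal K$ be the set of triples $o$ of odd $2\pi$-periodic $C^1$ functions such that $\|o_j'-a_j\cos\|\le\delta$ and $o_j'$ is $2$-Lipschitz. This set is convex and compact in $C^1$. For $o\in\mathcal K$, each quotient $o_j/\sin$ is continuous and positive. All estimates below are uniform on $\mathcal K$.

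Let $\nu_j=1+O(\varepsilon^2)$ be the mean of $\Psi_j'\circ o_j$, and define
$$\dot\tau_j=\frac{\nu_j}{\Psi_j'(o_j(\tau_j))},\quad\tau_j(\alpha_j)=0,\qquad w_j=\Psi_j(o_j(\tau_j)),\qquad X_j=-\frac1{\nu_j}\int_0^{\tau_j}o_j .$$
Then $\tau_j(t+2\pi)=\tau_j(t)+2\pi$, $\dot X_j=-G_j(w_j)$ and $\dot w_j=\nu_jo_j'(\tau_j)$.

Both $X_j$ and $\dot w_j$ are even periodic functions of $\tau_j$, and $X_j$ is strictly monotone for $\tau_j\in[0,\pi]$. Hence (6) holds with $H_j'=-\nu_j^2o_j''/o_j$, provided that
$$o_j\in C^2\quad\text{and}\quad-o_j''/\sin\ \text{ is continuous and positive}.\tag{7}$$
Outside the range of $X_j$ we extend $H_j$ affinely.

For a triple $v$ of odd periodic functions, define
$$A_ov=\sum_jW_j\,v_j(\tau_j),\qquad W_j=\frac{\nu_j^2G_j'(w_j)}{\Psi_j'(o_j(\tau_j))}>0 .$$
If $o\in C^2$, then
$$\ddot\Sigma=A_oo''+\sum_j\nu_j^2G_j''(w_j)\,o_j'(\tau_j)^2.\tag{8}$$

*Step 2: finitely many harmonics.* We have
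$$
\begin{aligned}
W_j&=1+\tfrac43\varepsilon\kappa_jo_j(t-\alpha_j)+O(\varepsilon^2),\\
\tau_j&=t-\alpha_j+\tfrac13\varepsilon\kappa_j\int_0^{t-\alpha_j}o_j+O(\varepsilon^2).
\end{aligned}\tag{9}
$$
Thus $A_ov=\sum_jv_j(t-\alpha_j)+O(\varepsilon\|v\|_{C^1})$. For each integer $l\ge1$, the functions $\sin lt$ and $\sin l(t-2)$ are linearly independent. Consequently there is a linear map $R$, from trigonometric polynomials of mean zero to triples of odd trigonometric polynomials, with $\sum_j(Rq)_j(t-\alpha_j)=q(t)$.

*Step 3: a right inverse of $A_o$.* By (9), $A_oo^0=\varepsilon M_o+O(\varepsilon^2)$, where
$$M_o(t)=\frac13\sum_j\kappa_ja_j\Big[4o_j(s)\sin s+\cos s\int_0^so_j\Big]_{s=t-\alpha_j}.$$
The trigonometric polynomial $M_{o^0}$ has mean $\bar M=\frac12\sum_j\kappa_ja_j^2>0$. Put $v=o^0-\varepsilon R(M_{o^0}-\bar M)$. Then $v_j/\sin=a_j+O(\varepsilon)$ and
$$A_ov=\varepsilon\big(\bar M+O(\delta)+O(\varepsilon)\big)\ge\varepsilon\bar M/2.\tag{10}$$
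We fix $\delta$ so that the last inequality holds for all small $\varepsilon$.

For a continuous $2\pi$-periodic function $\psi$, define a triple of odd periodic functions by
$$(J_o\psi)_j(s)=v_j(s)\,\psi\big(\tau_j^{-1}(|s|)\big),\qquad|s|\le\pi.$$
With $\omega_j=W_jv_j(\tau_j)$, this gives $A_oJ_o\psi(t)=\sum_j\omega_j(t)\psi(t_j)$. Here $t_j$ depends continuously on $t$ and $o$, and $t_j=t$ modulo $2\pi$ whenever $\omega_j(t)\ge0$. In terms of the positive and negative parts $\omega_j^\pm$, the equation $A_oJ_o\psi=\varrho$ reads
$$\psi(t)=\frac{\varrho(t)+\sum_j\omega_j^-(t)\psi(t_j)}{\sum_j\omega_j^+(t)}.$$
By (10), the right side is a contraction in the supremum norm, uniformly in $o$. The solution therefore exists, is unique, and depends continuously on $(o,\varrho)$. Evaluation at a maximum of $|\psi|$ yields
$$\|\psi\|\le 2\|\varrho\|/(\varepsilon\bar M).\tag{11}$$

*Step 4: fixed point.* Define $K_o$ by
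$$\varepsilon K_o=\sum_j\nu_j^2G_j''(w_j)\,o_j'(\tau_j)^2-A_oo^0 .$$
Then $K_o$ differs by $O(\varepsilon)$ from $\sum_j\kappa_jo_j'(t-\alpha_j)^2-M_o$, which is uniformly bounded and uniformly Lipschitz. Let $\bar K_o$ be the mean of $K_o$ and $\Pi_NK_o$ its $N$th Fejér mean. Put
$$p_o=-R(\Pi_NK_o-\bar K_o),\qquad\varrho_o=-\varepsilon\,(K_o-\bar K_o+A_op_o).$$
By Step 2, $\|\varrho_o\|\le\varepsilon(\beta_N+C_N\varepsilon)$, where $\beta_N\to0$ and neither $\beta_N$ nor $C_N$ depends on $\varepsilon$ or $o$.

Let $\psi_o$ solve $A_oJ_o\psi_o=\varrho_o$, and let $\hat o$ be the unique odd periodic solution of
$$\hat o''=-o^0+\varepsilon p_o+J_o\psi_o .$$
By (11), $\hat o_j''=-(a_j+e_j)\sin$, where $e_j$ is continuous and $\|e_j\|\le C\beta_N+C_N'\varepsilon$. Choose $N$ large and then $\varepsilon$ small. Then $\hat o$ lies in $\mathcal K$ and satisfies (7).

The map $o\mapsto\hat o$ is continuous, so Schauder's theorem gives a fixed point. At that point, (8) becomes $\ddot\Sigma=\varepsilon\bar K_o$. A periodic function with constant second derivative is constant, which completes the proof. ∎

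### 5.2 Non-terminal pairs

Theorem 2 does not apply to trees whose nodes have few adjacent leaves. Our second construction needs only two neighbours of each boundary node.

We look for a motion that traverses a curve, comes to rest, and retraces its path, that is, a brake orbit in the sense of Seifert [1948]. The curve is chosen so that the flows cancel. The next lemma supplies a speed along the curve for which both outputs are functions of their own storage levels. Its proof extends a solution of a functional equation from a fundamental interval, a standard device (Kuczma [1968]).

Write $\Delta=1-s^2$. Fix real numbers with
$$\sigma_1-\sigma_2=2(\rho_1-\rho_2)\neq0.\tag{12}$$
Consider functions $z_j,\Phi_j\in W^{4,\infty}(-1,1)$, $j=1,2$, such that
$$z_j'=A_j\big(1+\varepsilon\rho_js+O(\varepsilon^2)\big),\qquad\Phi_j'=C_j\big(1+\varepsilon\sigma_js+O(\varepsilon^2)\big).\tag{13}$$
Here $A_j,C_j$ are constants with $A_jC_j>0$, and the remainders are bounded in $W^{3,\infty}$ by a fixed multiple of $\varepsilon^2$.

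**Lemma 4 (A common speed).** *For all small $\varepsilon>0$, there is a function $v>0$ on $(-1,1)$ with $\int_{-1}^1ds/v=1$ and the following properties.*

*(a) With a constant $C$ that is uniform over the data (13),*
$$C^{-1}\Delta^{4/5}\le v\le C\Delta^{2/3},\qquad|(\log v)^{(l)}|\le C\Delta^{-l},\quad l=1,2,3.$$

*(b) Let $s(t)$ run from $-1$ to $1$ on $[0,1]$ according to $\dot s=v(s)$. There are constants $c_j$ and odd, strictly increasing $C^1$ functions $h_j$ such that $x_j(t)=\int_0^t(c_j-\Phi_j(s(\cdot)))$ satisfies*
$$x_j(1)=0,\qquad\tfrac{d}{dt}z_j(s(t))=h_j(x_j(t)).$$

*(c) For fixed $\varepsilon$, convergence of the data in $C^1$ implies locally uniform convergence of $v$.*

**Proof.** *Step 1: two reflections.* Choose $c_j$ so that
$$K_j(s)=\int_{-1}^s(c_j-\Phi_j)\,z_j'$$
vanishes at $s=1$. Put $\gamma_j=(\sigma_j+2\rho_j)/3$. Integrating (13) shows that $K_j$ has a single critical point $s_j=\varepsilon\gamma_j/2+O(\varepsilon^2)$, and that
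$$
\begin{aligned}
K_j(s)&=\tfrac12A_jC_j\,\Delta\,\big(1+\varepsilon\gamma_js+O(\varepsilon^2)\big),\\
K_j(s_j)-K_j(s)&=\tfrac12A_jC_j\,(s-s_j)^2\big(1+\varepsilon\gamma_js+O(\varepsilon^2)\big).
\end{aligned}\tag{14}
$$
Both remainders are controlled in $W^{3,\infty}$. In the first line, division by $\Delta$ costs one derivative. In the second, the coefficient of $(s-s_j)^2$ is $\int_0^1\vartheta D_j(s_j+\vartheta(s-s_j))\,d\vartheta$, where $D_j=z_j'(\Phi_j-c_j)/(s-s_j)\in W^{3,\infty}$.

Let $\iota_j$ be the decreasing involution of $[-1,1]$ that preserves $K_j$. It changes the sign of the coordinate
$$\operatorname{sgn}(s-s_j)\big(1-K_j/K_j(s_j)\big)^{1/2}=s-\tfrac12\varepsilon\gamma_j\Delta+O(\varepsilon^2).$$
Hence $\iota_j(s)=-s+\varepsilon\gamma_j\Delta+O(\varepsilon^2)$ in $W^{3,\infty}$.

Write $\iota_j=-s+\Delta E_j$ and pass to the coordinate $\xi=\operatorname{artanh}s$, for which $\partial_\xi=\Delta\partial_s$. In this coordinate,
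$$\iota_j(\xi)=-\xi+\frac12\log\frac{1+(1+s)E_j}{1-(1-s)E_j}=-\xi+\varepsilon\gamma_j+O(\varepsilon^2).\tag{15}$$
The first two $s$-derivatives of $E_j$ are $O(\varepsilon^2)$, and the third is $O(\varepsilon^2/\Delta)$. So the first three $\xi$-derivatives of the remainder in (15) are $O(\varepsilon^2\Delta)$.

Condition (12) gives $\rho_1-\rho_2=\frac34(\gamma_1-\gamma_2)\ne0$. By (13) and (14), the first three $\xi$-derivatives of
$$L=\log|z_1'/z_2'|-\tfrac34\log(K_1/K_2)$$
are therefore also $O(\varepsilon^2\Delta)$.

*Step 2: splitting $L$.* In this step, derivatives are taken with respect to $\xi$. We construct $U_1,U_2$ such that
$$U_j\circ\iota_j=U_j,\qquad U_1-U_2=L+\text{const},\qquad U_j',U_j''=O(\varepsilon),\quad U_j'''=O(1).\tag{16}$$

By symmetry, assume $\gamma_1<\gamma_2$. The fixed points $\xi_j$ of $\iota_j$ satisfy $\xi_2-\xi_1\asymp\varepsilon$, and $\iota_2\iota_1$ moves every point to the right by an amount $\asymp\varepsilon$. Let $\omega$ range over the alternating compositions of $\iota_1$ and $\iota_2$, including the identity. For fixed $\xi$, the points $\omega(\xi)$ run through two orbits of $\iota_2\iota_1$. Since $\Delta=\cosh^{-2}\xi$, it follows that
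$$\sum_\omega\Delta(\omega(\xi))=O(1/\varepsilon),\qquad\#\{\omega:\omega(\xi)\in[\xi_1,\xi_2]\}=O(1).\tag{17}$$
By the chain rule, $\log|\omega'|$ is a sum of terms $\log|\iota_j'|$ evaluated along these orbits. By (15) and (17), this sum is $O(\varepsilon)$. Differentiating it once and then twice shows that $\omega''$ and $\omega'''$ are bounded uniformly in $\omega$.

Let $\chi$ be a fixed smooth cutoff, rescaled to pass from $0$ to $1$ inside $[\xi_1,\xi_2]$. Put
$$L_+=\chi\,(L-L(\xi_1)),\qquad L_-=(1-\chi)(L-L(\xi_1)).$$
For $l=1,2,3$, the derivatives $L_\pm^{(l)}$ are $O(\varepsilon^{3-l})$ on $[\xi_1,\xi_2]$ and $O(\varepsilon^2\Delta)$ elsewhere. Define
$$
\begin{aligned}
S_+&=L_++L_+\circ\iota_1+L_+\circ\iota_1\iota_2+L_+\circ\iota_1\iota_2\iota_1+\cdots,\\
S_-&=L_-+L_-\circ\iota_2+L_-\circ\iota_2\iota_1+L_-\circ\iota_2\iota_1\iota_2+\cdots.
\end{aligned}
$$
The supports of the terms leave every compact set, so both sums are locally finite. Grouping consecutive terms shows that $S_+$ and $S_--L_-$ are $\iota_1$-invariant, while $S_-$ and $S_+-L_+$ are $\iota_2$-invariant. Thus
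$$U_1=S_+-S_-+L_-,\qquad U_2=S_+-S_--L_+$$
satisfy the two identities in (16). The estimates follow by termwise differentiation and (17).

*Step 3: the speed.* Let $v$ be a positive multiple of $K_1^{3/4}e^{U_1}/|z_1'|$. By (16), for both $j$ the function $Y_j=|z_j'|v$ is a multiple of $K_j^{3/4}e^{U_j}$. It is $\iota_j$-invariant, and hence a function of $K_j$.

Invariance gives $\partial_\xi U_j(\xi_j)=0$, so (16) implies $|\partial_\xi U_j|\le C\varepsilon|s-s_j|$. Moreover, $\partial_\xi\log K_j=-2(s-s_j)(1+O(\varepsilon))$. Therefore
$$\frac{d\log Y_j}{d\log K_j}=\frac34+O(\varepsilon)\in\Big[\frac23,\frac45\Big].\tag{18}$$
This derivative is continuous up to $K_j(s_j)$, because $U_j\in C^2$. Integrating (18) shows that $1/v$ is integrable, so we can normalize $v$. Together with (16), it also gives (a).

Along the motion, $\dot K_j=\dot x_j\dot z_j$ and $\dot z_j=\pm Y_j$, with the sign of $A_j$. Hence
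$$x_j=\pm\int_0^{K_j}\frac{dK}{Y_j(K)},$$
which vanishes at $t=1$. It follows that $\dot z_j$ is a function of $x_j$ with derivative $Y_j\,dY_j/dK_j$. By (18), this derivative is continuous and positive for $x_j\neq0$, and it is $O(K_j^{1/3})$ as $x_j\to0$. Extending the function oddly, and then affinely, proves (b).

Finally, $K_j$, $\xi_j$, $\iota_j$ and $L$ depend continuously on the data. On a compact set, the number of nonzero terms in $S_\pm$ is bounded uniformly over the data. The normalization is continuous by (a) and dominated convergence. This proves (c). ∎

We now attach one such pair to each boundary node. The remaining moving nodes act as very large reservoirs.

**Theorem 3 (Non-terminal pairs).** *Let $\mathcal V_e\subseteq\mathcal S\subsetneq\mathcal V$. Suppose that each $b\in\partial\mathcal S$ has a pair $\mathcal P_b$ of neighbours outside $\mathcal S$ such that:*

*(i) $b$ is the only node of $\mathcal S$ with a neighbour in $\mathcal P_b$;*

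*(ii) no edge joins two different pairs;*

*(iii) $\mathcal P_b$ is not terminal at $b$.*

*Then every smooth design has a hidden oscillation for some admissible plant.*

**Proof.** By (i), the pairs are disjoint. Let $\mathcal R$ be the set of nodes that lie neither in $\mathcal S$ nor in a pair.

*Step 1: offsets.* By (ii), no edge meets two pairs, so the pairs can be treated separately. Write $\mathcal P_b=\{1,2\}$. Let $\Phi_j^0(e)$ be the value of $\Phi_j$ when $(z_1,z_2)=(P_1(e),P_2(e))$ and all other potentials vanish. Both $P_1$ and $\Phi_1^0$ have positive derivative, and both $P_2$ and $\Phi_2^0$ have negative derivative. We choose the offsets so that
$$\rho_j=P_j''(0)/P_j'(0),\qquad\sigma_j=(\Phi_j^0)''(0)/(\Phi_j^0)'(0)$$
satisfy (12).

By (i)–(iii), we may assume that node $2$ has a neighbour $w\in\mathcal R$. Using Lemma 2(c) and (a), choose $\zeta_{2b}$ with $\rho_2=0$ and $\zeta_{2w}$ with $F_{2w}''(\zeta_{2w})\ne0$.

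The edges at the pair other than $1b$, $2b$ and $2w$ enter $\sigma_1,\sigma_2$ only through the values of $F'$ and $F''$ at their offsets. If these values were zero, we would have $\sigma_1=0$ and $\sigma_2=\sigma^*\neq0$, independently of $\zeta_{1b}$. By Lemma 2(c), there is a compact interval of offsets $\zeta_{1b}$ on which $\rho_1$ takes all values in $[-|\sigma^*|,|\sigma^*|]$. By Lemma 2(b), the offsets of the other edges can be chosen so that
$$0<|\sigma_1-\sigma_2|<2|\sigma^*|$$
throughout this interval. The intermediate value theorem now gives a $\zeta_{1b}$ satisfying (12). Offsets of edges that meet no pair are arbitrary.

*Step 2: motion of the pairs.* Let $\mathcal K$ be the set of families consisting of

- functions $z_w$ on $[0,1]$ with $\|z_w\|_{W^{2,\infty}}\le1$, for $w\in\mathcal R$;
- functions $p_{bw}$ on $[-1,1]$ with $\|p_{bw}\|_{W^{4,\infty}}\le\varepsilon^3$, for $b\in\partial\mathcal S$ and $w\in\mathcal R$.

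This set is convex and compact in the supremum norm. The function $p_{bw}$ is a candidate for $z_w$, expressed in the curve parameter of $\mathcal P_b$.

For each $b$, define a curve with parameter $s\in[-1,1]$. Assign potential $0$ to $\mathcal S$ and potential $p_{bw}(s)$ to $w\in\mathcal R$. On $\mathcal P_b=\{1,2\}$, put
$$z_1(s)=P_1(\varepsilon s),\qquad z_2(s)=P_2\Big(\varepsilon s+\sum_{w\in\mathcal R,\ w\sim b}\big[F_{wb}(\zeta_{wb}+p_{bw}(s))-F_{wb}(\zeta_{wb})\big]\Big).$$
By (i) and (ii), these potentials determine $\Phi_b$, $\Phi_1$ and $\Phi_2$. By construction, $\Phi_b$ is constant along the curve.

The functions $z_j(s)$ and $\Phi_j(s)$ differ from $P_j(\varepsilon s)$ and $\Phi_j^0(\varepsilon s)$ by $O(\varepsilon^3)$ in $W^{4,\infty}$. So (13) holds uniformly on $\mathcal K$. Fix $\varepsilon$ small enough for Lemma 4 to apply at every $b$. We obtain speeds $v_b$ and motions $s_b(t)$, with inverses $t_b(s)$.

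Let $z(t)$ equal $0$ on $\mathcal S$, $z_j(s_b(t))$ on $\mathcal P_b$, and $z_w(t)$ on $\mathcal R$. Lemma 4(a) gives $\ddot s_b=v_bv_b'=O(\Delta^{1/3})$. Hence $z$ is bounded in $W^{2,\infty}$, uniformly on $\mathcal K$.

*Step 3: motion of the reservoirs.* For $w\in\mathcal R$, let $c_w$ be the mean of $\Phi_w(z(t))$ over $[0,1]$. For $\eta>0$, put
$$x_w(t)=\int_0^t\big(c_w-\Phi_w(z)\big),\qquad\hat z_w(t)=\eta\int_0^tx_w^{23},\qquad\hat p_{bw}=\hat z_w\circ t_b .$$
The function $x_w$ is uniformly bounded in $W^{3,\infty}$ and vanishes at $0$ and $1$. By Lemma 4(a),
$$\min(t_b,1-t_b)=O(\Delta^{1/5}),\qquad t_b^{(l)}=O(\Delta^{-l}),\quad 1\le l\le4.$$
Thus $X=x_w\circ t_b$ satisfies $X=O(\Delta^{1/5})$ and $X^{(l)}=O(\Delta^{-l})$ for $1\le l\le3$.

Now differentiate $\hat p_{bw}'=\eta X^{23}t_b'$ at most three times. Each resulting term contains at least twenty undifferentiated factors $X$, whose product is $O(\Delta^4)$. The other factors have product $O(\Delta^{-4})$. Consequently, $\hat p_{bw}=O(\eta)$ in $W^{4,\infty}$. Also $\hat z_w=O(\eta)$ in $W^{2,\infty}$.

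For small $\eta$, the map $(z_w,p_{bw})\mapsto(\hat z_w,\hat p_{bw})$ therefore sends $\mathcal K$ into itself. On $\mathcal K$, uniform convergence implies $C^1$ convergence, so the map is continuous by Lemma 4(a) and (c). Schauder's theorem gives a fixed point.

At the fixed point, $p_{bw}(s_b(t))=z_w(t)$ for all $b$ and $w$. All the curves of Step 2 thus describe the same motion $z(t)$. It solves (5) on $[0,1]$, with the $h_j$ of Lemma 4 on the pairs, $h_w(x)=\eta x^{23}$ on $\mathcal R$, and $h_i(x)=x$, $x_i\equiv0$ on $\mathcal S$.

All output maps are odd, and $x(0)=x(1)=0$. Extending $z$ evenly and $x$ oddly gives a solution of period $2$, and Lemma 3 applies. ∎

**Remark 1 (Scope of the counterexamples).** The plants in Theorems 2 and 3 depend on the design, and the oscillations start from particular initial states. In Theorem 3, the output maps of the moving nodes have zero slope at the setpoint. This is permitted by Trip et al. [2017], but Theorem 3 makes no claim about the smaller class with $h_i'>0$.

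**Remark 2 (Other node controllers).** Along a hidden oscillation, the outputs and inputs at $\mathcal V_e$ are the same as at the desired equilibrium. Both theorems therefore apply to any node controller that measures only these outputs and has a steady state at that equilibrium.

## 6 The number of inputs

We first identify two situations in which the design (3) cannot be improved.

**Theorem 4 (Exact condition).** *Suppose that $|\mathcal V_e|=1$, or that $\mathcal G$ is a tree and $\mathcal V_e$ induces a connected subgraph. Then $\mathcal V_e$ is sufficient if and only if Rules 1 and 2 colour the whole graph.*

*In particular, a single input is sufficient exactly when $\mathcal G$ consists of a path starting at that input (possibly of length zero), with at most one terminal pair attached at its last node.*

**Proof.** Theorem 1 gives one direction. For the other, suppose that the colouring stops before all nodes are black. We choose a set $\mathcal S\supseteq\mathcal V_e$ with a single boundary node $b$.

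With one input, at most one black node has white neighbours at any stage, so we take $\mathcal S$ to be the final black set. In the tree case, the black set is connected, so each white component is adjacent to exactly one black node. We choose such a node $b$ and let $\mathcal S$ be the complement of the white components adjacent to it.

Since Rule 1 does not apply, $b$ has at least two white neighbours. If two of them form a non-terminal pair, Theorem 3 applies. Otherwise there are at least three, since Rule 2 does not apply. Every two of them then form a terminal pair, so they are all leaves and Theorem 2 applies.

The last statement follows by applying the rules from a single node. ∎

For arbitrary inputs on a tree, we use the following fact: the zero forcing number of a tree equals the least number of node-disjoint paths that cover its nodes (AIM Work Group [2008]).

**Theorem 5 (Lower bound on trees).** *For every tree $\mathcal G$,*
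$$\frac{Z(\mathcal G)+3}{5}\le p^*(\mathcal G)\le Z(\mathcal G).$$

**Proof.** Only the lower bound remains to be shown. Let $\mathcal V_e$ be sufficient, with $p$ elements. We grow a black set $\mathcal S$, starting from $\mathcal V_e$. We also maintain a partition of $\mathcal S$ into paths such that each boundary node is an end of its path. Initially, every path is a single node. The following moves are allowed.

(a) If a boundary node has exactly one white neighbour, append that neighbour to its path.

(b) If the white neighbours of a boundary node are exactly two leaves, append one to its path and make the other a new path.

(c) If a path of one or two white nodes joins two black nodes, add it as a new path.

Consider the quantity
$$N=\#\text{paths}+|\partial\mathcal S|+3\,\#\text{components of }\mathcal S.$$
Initially, $N\le5p$. Move (a) increases none of the three terms. Move (b) adds one path and removes one boundary node. Move (c) adds one path and at most two boundary nodes, and it merges at least two components because $\mathcal G$ has no cycle. So $N$ never increases.

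Suppose that no move is possible and $\mathcal S\neq\mathcal V$. Every boundary node $b$ then has at least two white neighbours. They are not all leaves, since two leaves would allow move (b), and three are excluded by Theorem 2. Choose a pair $\mathcal P_b$ of them that contains a non-leaf. In a tree, such a pair is not terminal. Since move (c) is impossible, conditions (i) and (ii) of Theorem 3 also hold. This contradicts the sufficiency of $\mathcal V_e$.

The process therefore ends with $\mathcal S=\mathcal V$, where $Z(\mathcal G)+3\le N\le5p$. ∎

## 7 Case studies

### 7.1 Radial networks

A star with $\ell\ge3$ leaves has $Z=\ell-1$. By Theorem 2, at least $\ell-2$ leaves must be controlled, and by Theorem 1 this is enough. Thus $p^*=\ell-2$: the best smooth design saves exactly one input.

Larger savings are possible. Join a centre to $k\ge2$ nodes $a_1,\dots,a_k$, join each $a_i$ to a new node $b_i$, and attach two leaves to each $b_i$. Deleting the centre and the $b_i$ leaves $3k$ isolated nodes. Every path cover therefore has at least $3k-(k+1)=2k-1$ paths. This number is attained by $k$ paths through the $b_i$ and $k-1$ paths covering the remaining star, so $Z=2k-1$.

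Now control the centre and $a_1,\dots,a_{k-1}$. Rule 1 colours $a_k$ and all the $b_i$, and Rule 2 colours the leaves. Hence
$$p^*\le k=(Z+1)/2,$$
so the factor $1/5$ in Theorem 5 cannot be replaced by any number above $1/2$.

### 7.2 Meshed networks

By Theorem 4, a triangle has $p^*=1$, whereas every longer ring has $p^*=Z=2$. This includes the four-node ring used in the case studies of Trip et al. [2017], when it is equipped with finite capacities.

Next, suppose that every node has degree at least three and that the inputs are at pairwise distance at least four. Theorem 3 then applies with $\mathcal S=\mathcal V_e$ and any choice of pairs. No such set of inputs is sufficient, whatever its size.

## 8 Conclusions and future directions

We studied how far the zero forcing hypothesis can be relaxed by designing smooth saturations, while keeping global convergence for all admissible plants. For a single input, and for connected inputs on a tree, the gain is exactly one additional colouring rule. On every tree, the zero forcing number is within a factor five of the optimal number of inputs.

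Two questions remain open. First, the infimum of $p^*/Z$ over trees lies between $1/5$ and $1/2$, and we have not determined it. Allowing edges between the pairs in Theorem 3 would improve the lower bound. Second, we do not know whether Theorem 3 remains true for output maps with everywhere positive slope, as Theorem 2 does.

## References

AIM Minimum Rank – Special Graphs Work Group (2008). Zero forcing sets and the minimum rank of graphs. *Linear Algebra and its Applications*, 428, 1628–1648.

M. Bürger and C. De Persis (2015). Dynamic coupling design for nonlinear output agreement and time-varying flow control. *Automatica*, 51. arXiv:1311.7562.

N. Cuneo and J.-P. Eckmann (2014). Controlling general polynomial networks. *Communications in Mathematical Physics*, 328. arXiv:1301.1235.

F. Koerts, M. Bürger, A. van der Schaft and C. De Persis (2017). Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems. *SIAM Journal on Control and Optimization*, 55. arXiv:1709.02629.

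M. Kuczma (1968). *Functional Equations in a Single Variable*. PWN, Warsaw.

H. Seifert (1948). Periodische Bewegungen mechanischer Systeme. *Mathematische Zeitschrift*, 51, 197–216.

S. Trip, T. Scholten and C. De Persis (2017). Optimal regulation of flow networks with transient constraints. arXiv:1708.00728.

M. Urabe (1961). Potential forces which yield periodic motions of a fixed period. *Journal of Mathematics and Mechanics*, 10, 569–578.

J. Wei and A. van der Schaft (2013). Load balancing of dynamical distribution networks with flow constraints and unknown in/outflows. *Systems & Control Letters*, 62. arXiv:1303.4554.
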